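\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\w}{{\bf w}}
\newcommand{\bv}{{\bf v}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\sloppy

\title{Quantized Compressive Sensing at the Shannon Limit:\\A Test-and-Overwrite Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, to within $o(1)$ bit per non-zero entry, how many scalar-quantized linear measurements are needed to acquire a real-valued sparse signal. Any encoder that conveys the support of a $k$-sparse Gaussian vector in $\mathbb{R}^n$, and its non-zero entries with mean squared error $D$, needs $\log\binom nk+\frac k2\log\frac1D-o(k)$ bits. We show that non-adaptive linear measurements followed by a memoryless $p$-level quantizer attain this limit when $n/k\to\infty$ and $k$ is at least polylogarithmic in $n/k$. This holds for every fixed $D$, every $p\ge2$ and every fixed noise level, and no entropy coder is used. In particular, one-bit compressive sensing can avoid the 1.53 dB space-filling loss of scalar quantization. The sensing matrix performs group tests, and rare threshold crossings overwrite a few test outcomes to describe the amplitudes. Sparsity is necessary: if $n/k$ is bounded, no matrix and no scalar quantizers attain the limit. The quantizer also matters: for $D<1/3$, a dithered sawtooth quantizer loses at least 1.25 dB for every matrix and decoder.
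\end{abstract}

\section{Introduction}
Compressive sensing (CS) \cite{CRT,Donoho} acquires a signal $\x\in\mathbb{R}^n$ with $k\ll n$ non-zero entries through a small number of linear measurements. In a digital system, each measurement passes through an analog-to-digital converter (ADC) with $p$ levels, and the decoder sees
\begin{align}
\y=S({\bf\Phi}\x+{\bf n}),\label{eq:model}
\end{align}
where ${\bf\Phi}\in\mathbb{R}^{m\times n}$, ${\bf n}$ is noise, and $S$ acts on each coordinate separately. The case $p=2$ is one-bit CS \cite{BB}. The system is thus a lossy source code with $m\log p$ bits, whose encoder cannot look for the support, search a codebook, or compress its own output.

Such encoders have long been regarded as inefficient \cite{GFR,survey}. With monotone quantizers and fixed $p$, the error decays at best like $k/m$ \cite{survey}. Adaptive thresholds \cite{BFNPW}, or feedback followed by digital encoding \cite{SWY}, give exponential decay, but their bit counts multiply the costs of the support and of the precision. Boufounos \cite{Boufounos} showed that a dithered periodic quantizer makes these costs additive, using about twice the covering entropy for a guarantee that is uniform over signals. For the support alone, group testing needs only $(1+o(1))\log\binom nk$ binary tests when a small fraction of errors is allowed \cite{SC}. Related designs are used in one-bit CS \cite{FGM,LM}, with separate measurements spent on the amplitudes when these are wanted. The usual benchmark for CS is a transform coder, which sends the support and then quantizes the non-zero entries. With scalar quantization and entropy coding, that coder itself loses $\frac12\log\frac{\pi e}{6}\approx0.255$ bit, or 1.53 dB, per entry at high rate \cite{GP}.

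Lee and Hong \cite{LH} proposed to design the matrix and the ADC together as a code. Using lattice codewords as columns and a sawtooth ADC, they recover integer signals from $2k\log_pn/(1-H_p(Z))$ noisy measurements, where $Z$ is the quantized noise. For real-valued signals, they conjectured that their scheme has bounded error at the price of an unspecified number of additional measurements.

In this paper we ask what that price must be when ${\bf\Phi}$ and $S$ are chosen as well as possible. The answer is Shannon's rate--distortion function, so that at a fixed distortion the restriction to encoders of the form \eqref{eq:model} costs only $o(k)$ bits. The leading term $\log\binom nk$ is suggested by group testing. Our contribution is the exact amplitude term, which one would expect to require a vector quantizer. We also show that the limit is out of reach when $n/k$ is bounded. This is a real analogue of Ancheta's theorem that linear encoders over $\mathbb{F}_2$ miss the rate--distortion function (see \cite{Wu}).

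We call the construction \textit{test-and-overwrite}. Every measurement is a $p$-ary group test, whose outcome is uniform and depends on the support alone. Some rows also contain a weak dense component. It matters only if the test is negative, and then, with small probability, it overwrites the outcome. The pattern of overwritten tests is a nearly optimal description of the amplitudes. On its own it would be a very redundant string. Superimposed on the tests, it costs only its entropy, so the support does the work of an entropy coder.

The efficiency of far thresholds at low rate is known \cite{MN}, and many low-rate stages are combined in \cite{VST,FVK}. Those encoders subtract the current reconstruction after each stage, whereas here only the decoder works in stages. Our group testing analysis uses Gallager's bounding method, as in \cite{AS}, and our first converse uses the rotation argument of \cite{KO}.

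\section{Quantized Compressive Sensing Problem}
We first state the model and the Shannon bound, and then construct the matrix and the quantizer. Throughout, $\log$ has base 2 and
\begin{align}
L=\log\frac{en}{k},\quad r=\frac12\log\frac1D,\quad B=\log\binom nk+kr .\nonumber
\end{align}

\subsection{Signal Model}
The support $\T$ of $\x$ is a uniformly random $k$-subset of $[1:n]$, and the non-zero entries are IID $\mathcal N(0,1)$. The noise entries $n_i$ are IID $\mathcal N(0,\sigma^2)$. A \textit{scheme} consists of a matrix ${\bf\Phi}$, measurable $p$-valued scalar quantizers, and a decoder. The matrix may be random. It is independent of $(\x,{\bf n})$, is known to the decoder, and obeys the power constraint $\E\Phi_{ij}^2\le1$. The decoder outputs a $k$-set $\hat\T$ and a vector $\hat\x$. A sequence of schemes with $k\to\infty$ \textit{attains distortion} $D\in(0,1)$ if
\begin{align}
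\E|\T\setminus\hat\T|=o(k/L),\quad \E\|\x-\hat\x\|^2\le(D+o(1))k.\label{eq:goal}
\end{align}

We use the Gaussian rate--distortion bound \cite{EK} in the following form. If $\bv\sim\mathcal N({\bf0},{\bf I}_k)$, then for any random variable $Y$, with information in nats,
\begin{align}
\E\|\bv-\E[\bv|Y]\|^2\ge k\,e^{-2I(\bv;Y)/k}.\label{eq:rd}
\end{align}

Write $\E|\T\setminus\hat\T|=\beta k$. At most $\binom k\ell\binom n\ell$ sets of size $k$ differ from $\hat\T$ in $\ell$ elements. By Jensen's inequality and \eqref{eq:goal},
\begin{align}
H(\T|\hat\T)\le\log(k+1)+\beta k\Big(L+\log\frac{e}{\beta^2}\Big)=o(k).\nonumber
\end{align}
With $W=(\T,{\bf\Phi},{\bf n})$, it follows that
\begin{align}
m\log p&\ge I(\T;\y|{\bf\Phi},{\bf n})+H(\y|W)\nonumber\\
&\ge\log\binom nk+H(\y|W)-o(k).\label{eq:split}
\end{align}
By \eqref{eq:rd}, $H(\y|W)\ge kr-o(k)$. This gives the \textit{Shannon bound}
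\begin{align}
m\log p\ge B-o(k).\label{eq:shannon}
\end{align}
The argument does not use the form of \eqref{eq:model}, so \eqref{eq:shannon} holds for every encoder with $p^m$ outputs.

\subsection{Sensing Matrix Construction}
\subsubsection{Choice of Constants}
Fix $\epsilon\in(0,1)$, and put $\gamma=1/D-1$ and $J=\lceil\gamma/\epsilon\rceil$. For a threshold $t\ge1$, let $\varphi$ and $\eta$ be the standard normal density and upper tail probability at $t$. For $0\le\tau\le J$, define
\begin{gather}
\alpha=\Big\lceil\frac{p\eta\gamma}{J\varphi^2}\Big\rceil,\quad M=J\alpha,\quad\gamma_\tau=\frac{\tau\alpha\varphi^2}{p\eta},\nonumber\\
\rho_\tau=\sqrt{\frac{\gamma_\tau}{1+\gamma_\tau}},\quad
\Gamma=\sum_{\tau=0}^{J-1}\frac{\alpha\eta}{p}\Big(\ln\frac e\eta-\frac{\rho_\tau^2t^2}{2}\Big).\nonumber
\end{gather}
We always have $\varphi\ge t\eta$ and $\gamma_J\ge\gamma$. As $t\to\infty$, we have $\varphi\sim t\eta$ and $\ln(e/\eta)\sim t^2/2$. Hence $\alpha\to\infty$, $\gamma_\tau\to\tau\gamma/J$, $\alpha\eta t^2/p\to\gamma/J$, and
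\begin{align}
\Gamma\to\frac12\sum_{\tau=0}^{J-1}\frac{\gamma/J}{1+\tau\gamma/J}\le\frac12\ln(1+\gamma)+\frac\epsilon2 .\nonumber
\end{align}
We can therefore fix $t$ so large that
\begin{align}
M\ge r+5,\quad 3pM\eta\le\epsilon,\quad\Gamma<(r+\epsilon)\ln2.\label{eq:const}
\end{align}
These constants do not depend on $k$ or $n$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $p,\sigma,D,\epsilon$.

\subsubsection{Tests and Overwriting Rows}
For large $L$, set $\theta=k^{1/(12p)}$ and
\begin{align}
m=\Big\lceil\frac{k(L+r+4\epsilon)}{\log p}\Big\rceil,\ \ m_1=Mk,\ \ m_0=m-m_1.\label{eq:m}
\end{align}
Draw independent variables $a_{ij},u_{ij}\sim\mathcal N(0,1)$ and $b_{ij}\in\{0,\ldots,p-1\}$ with $\PP[b_{ij}\le h]=((h+1)/p)^{1/k}$. Note that $\PP[b_{ij}\ne0]\le(\ln p)/k$. The sensing matrix is
\begin{align}
\Phi_{ij}=\one\{b_{ij}\ne0\}\,\theta^{6b_{ij}}u_{ij}+\one\{i\le m_1\}\frac{\theta^2a_{ij}}{t\sqrt k}.\label{eq:matrix}
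\end{align}
It satisfies $\E\Phi_{ij}^2\le\theta^{-12}\ln p+\theta^4/k\le1$ for large $k$. For a set $\cS$ of columns, the $i$th \textit{test outcome} is
\begin{align}
c_i(\cS)=\max_{j\in\cS}b_{ij},\qquad c_i(\emptyset)=0.\nonumber
\end{align}
If $|\cS|=\beta k$, then $\PP[c_i(\cS)\le h]=((h+1)/p)^\beta$. In particular, $c_i(\T)$ is uniform.

\subsection{Proposed Scalar Quantizer}
Let $S(u)=0$ for $-\theta^4\le u\le\theta^2$. Outside this window, let $S(u)$ be the $h\in\{1,\ldots,p-1\}$ for which $6h$ is nearest to $\log_\theta|u|$, with ties broken downward. For $p=2$, this is a window comparator.

\section{Main Result}
The following theorem says when scalar-quantized linear measurements meet the Shannon bound.

\begin{theorem}\label{th1}
Fix $p\ge2$, $\sigma\ge0$ and $D\in(0,1)$, and let $k\to\infty$.

(a) If $n/k\to\infty$ and $k\ge L^{72p}$, then distortion $D$ is attained with
\begin{align}
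m=\log_p\binom nk+\frac k2\log_p\frac1D+o(k)\label{eq:main}
\end{align}
measurements. By \eqref{eq:shannon}, no encoder does better.

(b) If $n/k\le C$, there is $c=c(C,p,D)>0$ such that every sequence of schemes attaining $D$ has $m\log p\ge B+ck$ for large $k$. This holds even without noise or a power constraint.
\end{theorem}

We derive part (a) from a statement about individual signals. Let $\x$ vanish outside a $k$-set $\T$. We call $(\T,\x)$ \textit{regular} if
\begin{gather}
\big|\|\x\|^2/k-1\big|\le\theta^{-2},\qquad\textstyle\sum_jx_j^4\le kL,\nonumber\\
|\{j\in\T:|x_j|<1/\theta\}|\le k/\theta.\nonumber
\end{gather}

\begin{proposition}\label{prop}
Let $L$ be large and $k\ge L^{72p}$. For the matrix \eqref{eq:matrix}, there is a decoder with $\|\hat\x\|^2\le k$ such that, for every regular $(\T,\x)$, with probability $1-O(L^{-2})$,
\begin{align}
|\T\setminus\hat\T|\le k/L^2,\qquad\|\x-\hat\x\|^2\le(D+2\epsilon)k.\nonumber
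\end{align}
\end{proposition}

Steps 1--4 prove the proposition, Step 5 deduces part (a), and Step 6 proves part (b). In Steps 1--4, we fix a regular pair and write
\begin{align}
\bv=\x/\|\x\|,\quad Z_i=\langle{\bf a}_i,\bv\rangle,\quad d_0=\lfloor k/L^3\rfloor,\nonumber
\end{align}
where ${\bf a}_i=(a_{i1},\ldots,a_{in})$. The $Z_i$ are IID $\mathcal N(0,1)$.

\subsection{Step 1: Reduction to Ideal Measurements}
Define the ideal measurement vector $\y^\circ$ by
\begin{align}
y_i^\circ=\max\big\{c_i(\T),\ \one\{i\le m_1,\ Z_i>t\}\big\}.\nonumber
\end{align}

\begin{lemma}\label{lem1}
With probability $1-O(L^{-2})$, the Hamming distance between $\y$ and $\y^\circ$ is at most $d_0$.
\end{lemma}
\begin{proof}
It suffices to show that $\PP[y_i\ne y_i^\circ]=O(1/\theta)$. Markov's inequality then gives the lemma, because $m/d_0=O(L^4)$ and $\theta\ge L^6$.

Consider the indices $j\in\T$ with $b_{ij}\ne0$. Outside an event of probability $O(1/\theta)$, they all have $|x_j|\ge1/\theta$, and the sum of their $x_j^2$ is at most $\theta^2$. Condition on such a choice of the $b_{ij}$.

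If $c_i(\T)=h\ge1$, the ADC input is a centered Gaussian with standard deviation in $[\theta^{6h-1},2\theta^{6h+1}]$. With probability $1-O(1/\theta)$, its magnitude lies in $(\theta^{6h-2},\theta^{6h+2})$, and then $y_i=h$.

If $c_i(\T)=0$ and $i>m_1$, the input is $n_i$, which lies in the window with probability $1-O(1/\theta)$.

If $c_i(\T)=0$ and $i\le m_1$, the input is $(\theta^2/t)(Z_i+e_i)$, where $e_i=(\|\x\|/\sqrt k-1)Z_i+tn_i/\theta^2$. Then $y_i=\one\{Z_i>t\}$ unless $|Z_i-t|\le1/\theta$, $|e_i|>1/\theta$, or $|Z_i|>\theta$. Each of these events has probability $O(1/\theta)$, since $\E|e_i|=O(\theta^{-2})$.
\end{proof}

\subsection{Step 2: A Small Codebook for Each Support}
Let $\cS$ be a $k$-set, and let ${\bf a}_i^{\cS}$ be ${\bf a}_i$ with the entries outside $\cS$ set to zero. For $\z\in\{0,\ldots,p-1\}^m$ and $0\le\tau\le J$, put
\begin{align}
\w_\tau(\cS,\z)=\frac1k\sum_{i\le\tau\alpha k}\one\{c_i(\cS)=0,\ z_i=1\}\,{\bf a}_i^{\cS}.\nonumber
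\end{align}
We define a probability distribution $Q_\cS$ by generating $\z$ one symbol at a time. If $i>m_1$ or $c_i(\cS)\ne0$, set $z_i=c_i(\cS)$. Otherwise, let $\tau\alpha k<i\le(\tau+1)\alpha k$, and draw $z_i\in\{0,1\}$ with probability $o_i/(1+o_i)$ of a one, where
\begin{align}
o_i=\eta\exp\Big(\rho_\tau t\xi_i-\frac{\rho_\tau^2t^2}{2}\Big),\quad
\xi_i=\frac{\langle{\bf a}_i,\w_\tau(\cS,\z)\rangle}{\|\w_\tau(\cS,\z)\|}.\nonumber
\end{align}
We take $\xi_i=0$ if the denominator vanishes. The codebook of $\cS$ is
\begin{align}
\C(\cS)=\{\z:Q_\cS(\z)\ge2^{-k(r+\epsilon)}\}.\nonumber
\end{align}
It depends only on the columns in $\cS$ and has at most $2^{k(r+\epsilon)}$ words. Let $\kappa=p\rho_J^2/(M\varphi)$.

\begin{lemma}\label{lem2}
With probability $1-O(1/k)$, we have $\y^\circ\in\C(\T)$ and $\|\bv-\kappa\w_J(\T,\y^\circ)\|^2\le D+\epsilon$.
\end{lemma}
\begin{proof}
Write $X\approx x$ if $\PP[|X-x|>\zeta]=O(1/k)$ for each fixed $\zeta>0$. Let $\w_\tau=\w_\tau(\T,\y^\circ)$ and
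\begin{align}
f_i=\one\{c_i(\T)=0,\ Z_i>t\},\qquad i\le m_1.\nonumber
\end{align}
Then $\E f_i=\eta/p$ and $\E f_iZ_i=\varphi/p$. By Chebyshev's inequality, $\langle\w_\tau,\bv\rangle\approx\tau\alpha\varphi/p$. Given the $f_i$, the component of $\w_\tau$ orthogonal to $\bv$ is an isotropic Gaussian vector in $k-1$ dimensions, with variance $k^{-2}\sum_{i\le\tau\alpha k}f_i$ per dimension. Its squared norm is therefore $\approx\tau\alpha\eta/p$. For $\tau\ge1$, this gives
\begin{align}
\hat\rho_\tau:=\langle\w_\tau,\bv\rangle/\|\w_\tau\|\approx\rho_\tau.\nonumber
\end{align}
It also gives $\|\bv-\kappa\w_J\|^2\approx1-\rho_J^2\le D$, which is the second claim.

For the first claim, we have
\begin{align}
-\ln Q_\T(\y^\circ)=\sum_{i\le m_1:\,c_i(\T)=0}\big[\ln(1+o_i)-f_i\ln o_i\big].\nonumber
\end{align}
Condition on the first $\tau\alpha k$ rows, with $\w_\tau\ne{\bf0}$. In the next $\alpha k$ rows, the pairs $(\xi_i,Z_i)$ are IID standard normal pairs with correlation $\hat\rho_\tau$, independent of the tests. Hence $\E\ln(1+o_i)\le\E o_i=\eta$ and $\E f_i\xi_i=\hat\rho_\tau\varphi/p$. The contributions of these rows are IID, have bounded variance, and have mean at most
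\begin{align}
\frac1p\Big(\eta\ln\frac e\eta+\frac{\eta\rho_\tau^2t^2}{2}-\rho_\tau\hat\rho_\tau t\varphi\Big).\nonumber
\end{align}
The same bound holds for $\tau=0$, where $\rho_0=0$ and $o_i=\eta$. Now use $\hat\rho_\tau\approx\rho_\tau$ and $\varphi\ge t\eta$, and apply Chebyshev's inequality to each of the $J$ stages. For each fixed $\zeta>0$, we obtain $-\ln Q_\T(\y^\circ)\le k(\Gamma+\zeta)$ with probability $1-O(1/k)$. The claim follows from \eqref{eq:const}.
\end{proof}

\subsection{Step 3: Recovery of the Support}
The decoder takes for $\hat\T$ any $k$-set whose codebook has a word within Hamming distance $d_0$ of $\y$. If there is none, it takes an arbitrary $k$-set. By Lemmas \ref{lem1} and \ref{lem2}, $\T$ qualifies with probability $1-O(L^{-2})$. We must exclude the sets far from $\T$.

We begin with a single test. Let $\cS=(\T\setminus\U)\cup\U'$, where $\U\subseteq\T$, $\U'\cap\T=\emptyset$ and $|\U|=|\U'|=\beta k>0$. Let $\pi_i$ be the conditional probability that $c_i(\cS)=c_i(\T)$, given the columns in $\T$.

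\begin{lemma}\label{lem3}
There are $\lambda\in(0,1]$ and $\chi>0$, depending only on $p$, such that $\E\pi_i^\lambda\le p^{-\lambda\beta}e^{-\chi\beta(1-\beta)}$.
\end{lemma}
\begin{proof}
Let $X=p^\beta\pi_i$. If $c_i(\T)=0$, then $X=1$. Now condition on $c_i(\T)=h-1$, where $2\le h\le p$, and put $u=1-1/h$ and $q=u^\beta$. The event $c_i(\T\setminus\U)<h-1$ has conditional probability
\begin{align}
\psi=\frac{u(1-q)}{q(1-u)}\ge\beta\,\frac{u\ln(1/u)}{1-u}\ge\frac\beta2 .\nonumber
\end{align}
On this event $X=h^\beta(1-q)$, and otherwise $X=h^\beta$. The conditional mean of $X^\lambda$ is thus
\begin{align}
G(\lambda,\beta)=h^{\lambda\beta}\big[1-\psi+\psi(1-q)^\lambda\big].\nonumber
\end{align}
It suffices to show that, for every small $\lambda>0$, $1-G$ is at least a positive constant times $\beta(1-\beta)$.

Put $\lambda_1=1/(8\ln p)$, and choose $\beta_0>0$ such that $(1-q)^{\lambda_1}\le1/2$ for $\beta\le\beta_0$. For such $\beta$ and for $\lambda\le\lambda_1$, concavity in $\lambda$ gives $1-(1-q)^\lambda\ge4\lambda\ln p$. Hence $\ln G\le-\lambda\beta\ln p$.

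On $[0,1]\times[\beta_0,1]$, the function $G$ is smooth and equals 1 when $\lambda=0$ or $\beta=1$. So $(1-G)/(\lambda(1-\beta))$ extends continuously to this rectangle. At $\lambda=0$, it equals
\begin{align}
\beta\,\frac{u\ln(1/u)}{1-u}\cdot\frac{R(u^\beta)-R(u)}{1-\beta},\label{eq:edge}
\end{align}
where
\begin{align}
R(q)=\frac{(1-q)\ln(1-q)}{q\ln q}=\frac{\sum_{j\ge1}q^{j-1}/j}{\sum_{j\ge1}(1-q)^{j-1}/j}.\nonumber
\end{align}
The series show that $R'>0$. Thus \eqref{eq:edge} is positive on $[\beta_0,1]$, including its limit at $\beta=1$. By compactness, the extension is bounded away from zero for all small $\lambda$.
\end{proof}

\begin{lemma}\label{lem4}
With probability $1-2^{-\Omega(k/L)}$, no $k$-set $\cS$ with $|\T\setminus\cS|>k/L^2$ has a codeword within Hamming distance $2d_0$ of $\y^\circ$.
\end{lemma}
\begin{proof}
Fix $\ell=\beta k>k/L^2$, a set $\U\subseteq\T$ of size $\ell$, and a set $\mathcal I$ of $2d_0$ rows. Say that $\cS=(\T\setminus\U)\cup\U'$ \textit{matches} if a word of $\C(\cS)$ agrees with $\y^\circ$ outside $\mathcal I$.

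Given the columns in $\T$, the probability of a match does not depend on $\U'$. It factors as $\Pi_1\Pi_0$, where $\Pi_1$ comes from the first $m_1$ rows and $\Pi_0=\prod_{i>m_1,\,i\notin\mathcal I}\pi_i$. The two factors are independent. Some $\U'$ gives a match with probability at most
\begin{align}
\E\min\Big\{1,\binom n\ell\Pi_1\Pi_0\Big\}\le\binom n\ell^{\lambda}(\E\Pi_1)^\lambda\,\E\Pi_0^\lambda.\nonumber
\end{align}
Let $P_1$ be the maximum of $\E\Pi_1$ over $\U$ and $\mathcal I$, and put $m_2=m_0-2d_0$. By Lemma \ref{lem3}, the probability of any match for this $\ell$ is at most
\begin{align}
\binom{m}{2d_0}\binom k\ell\Big[\binom n\ell p^{-\beta m_2}P_1\Big]^\lambda e^{-\chi\beta(1-\beta)m_2}.\label{eq:union}
\end{align}
We will use
\begin{gather}
\log\binom m{2d_0}=O\Big(\frac{k\log L}{L^3}\Big)=o(\ell),\nonumber\\
\log\binom n\ell\le\ell L+\ell\log\frac1\beta,\quad m_2\log p=kL-O(k).\nonumber
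\end{gather}
Let $H_2$ be the binary entropy function. Fix $\delta\in(0,1/2)$ so small that
\begin{align}
p^{\delta-1}+1-p^{-\delta}\le p^{-1}+\eta,\quad H_2(\delta)<2\lambda(\epsilon-\delta).\label{eq:delta}
\end{align}

\textit{Case $\beta\le1-\delta$.} Use $P_1\le1$ and $\log(1/\beta)\le2\log L$. The last factor of \eqref{eq:union} is $2^{-\Omega(\ell L)}$, and the others are at most $2^{O(\ell\log L)}$. The sum over these $\ell$ is $2^{-\Omega(k/L)}$.

\textit{Case $\beta>1-\delta$.} Here the first $m_1$ rows are needed as tests. To bound $\E\Pi_1$, fix $\cS$ and condition instead on all the $a_{ij}$ and on the $b_{ij}$ with $j\in\cS$. This determines $\C(\cS)$. Call a row $i\le m_1$ \textit{free} if $Z_i\le t$ and $c_i(\T\cap\cS)=0$. On free rows, $y_i^\circ=c_i(\U)$. These symbols are independent of each other and of the conditioning, and each takes any given value with probability at most $p^{-\beta}$.

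The rows are free independently, and each fails to be free with probability at most $\eta+1-p^{-\delta}$. By \eqref{eq:delta},
\begin{align}
\E\,p^{-\beta\one\{i\text{ free}\}}\le p^{-1}+2\eta\le p^{-1}e^{2p\eta}.\nonumber
\end{align}
A union bound over $\C(\cS)$ and \eqref{eq:const} now give
\begin{align}
P_1\le2^{k(r+\epsilon)}p^{2d_0-m_1}e^{2p\eta Mk}\le2^{k(r+2\epsilon)}p^{2d_0-m_1}.\label{eq:key}
\end{align}
Thus overwriting costs these $Mk$ tests only about $kr$ bits, however large $M$ is.

Since $M\ge r+5$, we have $kL-m_0\log p\ge0$. Therefore
\begin{align}
\beta(kL-m_0\log p)-m_1\log p&\le kL-m\log p\nonumber\\
&\le-k(r+4\epsilon).\nonumber
\end{align}
Also $\ell\log(1/\beta)\le2\delta k$. By \eqref{eq:key}, the bracket in \eqref{eq:union} is at most $2^{-2(\epsilon-\delta)k+o(k)}$. Finally, $\binom k\ell\le2^{kH_2(\delta)}$, so \eqref{eq:union} is $2^{-\Omega(k)}$ by \eqref{eq:delta}. Summing over $\ell$ completes the proof.
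\end{proof}

Lemmas \ref{lem1}, \ref{lem2} and \ref{lem4} show that $|\T\setminus\hat\T|\le k/L^2$ with probability $1-O(L^{-2})$.

\subsection{Step 4: Recovery of the Amplitudes}
The decoder lets $\hat\bv$ be the projection of $\kappa\w_J(\hat\T,\y)$ onto the unit ball, and outputs $\hat\x=\sqrt k\,\hat\bv$. We check that using $(\hat\T,\y)$ in place of $(\T,\y^\circ)$ changes little.

Let ${\bf A}_{\U}=(a_{ij})_{i\le m_1,\,j\in\U}$ and ${\bf f}=(f_i)_{i\le m_1}$. Fix $\zeta>0$. For a fixed set $\U$ of at most $2k/L^2$ columns and large $L$, each of the following fails with probability $e^{-\Omega(k)}$, with a constant depending on $\zeta$.
\begin{itemize}
\item At most $\zeta k$ rows $i\le m_1$ have $c_i(\U)\ne0$. Indeed, their number is binomial with mean $O(k/L^2)$.
\item $\|{\bf A}_{\T\cup\U}\|\le(\sqrt M+3)\sqrt k$. Indeed, the norm of an $a\times b$ standard Gaussian matrix exceeds $\sqrt a+\sqrt b+s$ with probability at most $e^{-s^2/2}$.
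\item $\|{\bf A}_{\U\setminus\T}^\top{\bf f}\|^2\le\zeta k\|{\bf f}\|^2$. Indeed, ${\bf f}$ is independent of these columns, so the left side is $\|{\bf f}\|^2$ times a chi-squared variable with at most $2k/L^2$ degrees of freedom.
\end{itemize}
There are only $2^{O(k/L)}$ such sets. With probability $1-e^{-\Omega(k)}$, the three statements therefore hold for all of them, including $\U=\T\triangle\hat\T$ on the event of Step 3.

Let $\hat f_i=\one\{c_i(\hat\T)=0,\ y_i=1\}$. Then $\|\hat{\bf f}-{\bf f}\|^2\le\zeta k+d_0\le2\zeta k$. Viewing all terms as vectors in $\mathbb{R}^n$, we have
\begin{align}
k\w_J(\hat\T,\y)={\bf A}_{\T\cap\hat\T}^\top{\bf f}+{\bf A}_{\hat\T\setminus\T}^\top{\bf f}+{\bf A}_{\hat\T}^\top(\hat{\bf f}-{\bf f}).\nonumber
\end{align}
The first term is the restriction of $k\w_J(\T,\y^\circ)$ to $\T\cap\hat\T$. The other two have norm $O(\sqrt\zeta\,k)$, with a constant independent of $\zeta$. Thus
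\begin{align}
\|\bv-\hat\bv\|\le\sqrt{D+\epsilon}+\|\bv_{\T\setminus\hat\T}\|+O(\sqrt\zeta).\nonumber
\end{align}
By the Cauchy--Schwarz inequality and regularity, $\|\bv_{\T\setminus\hat\T}\|^2=O(L^{-1/2})$. Taking $\zeta$ small and using $\|\x\|/\sqrt k\to1$ proves Proposition \ref{prop}.\hfill$\square$

\subsection{Step 5: The Gaussian Source}
To limit the decoding time, we apply the proposition to blocks. Split $[1:n]$ into $N=\lfloor k/L^{72p}\rfloor$ blocks whose sizes differ by at most one. Put $\bar k=k/N$ and $k'=\lceil\bar k+\bar k^{2/3}\rceil$. Measure each block separately, using the construction for sparsity $k'$. All blocks use the same quantizer. The value of $L$ for each block lies in $[L-1,L]$, so the proposition applies.

We have $Nk'=k(1+O(L^{-24p}))$. Moreover, $kL=\log\binom nk+o(k)$ because $n/k\to\infty$. The total number of measurements therefore satisfies
\begin{align}
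m\log p\le B+4\epsilon k+o(k).\nonumber
\end{align}

The number $K$ of non-zero entries in a block is hypergeometric, with mean $\bar k+O(1)$ and variance at most its mean. Hence $k'-3k'^{2/3}\le K\le k'$ with probability $1-O(k'^{-1/3})$. For the analysis, pad the support of the block to size $k'$ with zero entries. We have $\PP[|\mathcal N(0,1)|<1/\theta]\le0.8/\theta$ and $\theta\le k'^{1/24}$. Chebyshev's inequality then shows that the padded pair is regular with probability $1-O(k'^{-1/3})$.

So each block satisfies the conclusion of Proposition \ref{prop} outside an event of probability $O(L^{-2})$. This event contributes at most $O(k'/L^2)+\E(K-k')^+=O(k'/L^2)$ to the expected number of missed indices. By the Cauchy--Schwarz inequality and the bound on $\|\hat\x\|$, it contributes $O(k'/L)$ to the expected squared error.

Concatenate the estimates, and delete $Nk'-k$ arbitrary indices from the estimated support. Then $\E|\T\setminus\hat\T|=O(k/L^2)$ and $\E\|\x-\hat\x\|^2\le(D+2\epsilon+o(1))k$. Letting $\epsilon\to0$ sufficiently slowly proves Theorem \ref{th1}(a).\hfill$\square$

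\subsection{Step 6: Necessity of Sparsity}
We may assume that $m\log p\le B+k$, so that $m\le C_0k$ with $C_0=\log(eC)+r+1$. In this step and the next subsection, entropies are in nats.

Fix a value of $W$. Then $\bv=\x_\T$ is standard Gaussian in $\mathbb{R}^k$, and $y_i=y_i(\bv)$ is a $p$-valued function of one linear form $\langle\boldsymbol\phi_i,\bv\rangle$. Let $d=\E\|\bv-\E[\bv|\y]\|^2/k$. We claim that there is $c_0=c_0(C,p,D)>0$ such that
\begin{align}
H(\y)\ge\frac k2\ln\frac1d+c_0k\quad\text{if }\ \frac D2\le d\le\frac{1+D}2.\label{eq:gap}
\end{align}

For a subspace $V$, let $\bv_V$ be the projection of $\bv$ onto $V$. Let $\bv'$ be obtained from $\bv$ by resampling the component in $V^\perp$, and put $\Delta_i(V)=\PP[y_i(\bv)\ne y_i(\bv')]$. Choose $\eta_0\in(0,1/2)$ with
\begin{align}
2C_0\big(H_2(\eta_0)+\eta_0\ln p\big)\le(1-D)/4.\nonumber
\end{align}
Start from $V_0=\{{\bf0}\}$. As long as some index $i_j$ has $\Delta_{i_j}(V_{j-1})\ge\eta_0$, set $V_j=V_{j-1}+\mathbb{R}\boldsymbol\phi_{i_j}$. Each step increases the dimension, so the process stops at some $V=V_\ell$. Fano's inequality, applied to each $y_i$, gives $2H(\y|\bv_V)\le k(1-D)/4$. Applying \eqref{eq:rd} in $V^\perp$ and using $e^{-x}\ge1-x$, we get $kd\ge k-\ell-2H(\y|\bv_V)$. Consequently $\ell\ge k(1-D)/4$.

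For an integer $N\ge1$, let $s=1-\cos(\pi/(2N))\le2/N^2$. Write $\bv=\sqrt{1-s}\,\z+\sqrt s\,{\bf g}$ with independent standard Gaussian vectors $\z,{\bf g}$. Since $\E[\z|\y]=\sqrt{1-s}\,\E[\bv|\y]$, the mean squared error of $\z$ given $\y$ is $d+s(1-d)$ per coordinate. By \eqref{eq:rd},
\begin{align}
I(\y;\z)\ge\frac k2\ln\frac1{d+s}\ge\frac k2\ln\frac1d-\frac{2k}{DN^2}.\label{eq:Iz}
\end{align}

Next, $y_{i_1},\ldots,y_{i_{j-1}}$ are functions of $\bv_{V_{j-1}}$, so
\begin{align}
H(\y|\z)\ge\sum_{j=1}^\ell H(y_{i_j}|\bv_{V_{j-1}},\z).\nonumber
\end{align}
The entropy of a discrete variable is at least the probability that two independent copies differ. Two conditionally independent copies of $\bv$ given $(\bv_{V_{j-1}},\z)$ agree on $V_{j-1}$, and have correlation $\cos(\pi/(2N))$ on its orthogonal complement. Let ${\bf g}_1,{\bf g}_2$ be independent standard Gaussian vectors in that complement. Following \cite{KO}, consider the chain
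\begin{align}
\bv_{V_{j-1}}+{\bf g}_1\cos\frac{h\pi}{2N}+{\bf g}_2\sin\frac{h\pi}{2N},\quad h=0,\ldots,N.\nonumber
\end{align}
Each consecutive pair has the law of the two copies. The endpoints give different values of $y_{i_j}$ with probability at least $\eta_0$, so a consecutive pair does so with probability at least $\eta_0/N$. Thus $H(\y|\z)\ge k(1-D)\eta_0/(4N)$. Adding \eqref{eq:Iz} and taking $N$ large proves \eqref{eq:gap}.

Outside the range in \eqref{eq:gap}, we still have $H(\y)\ge\frac k2\ln\frac1d$, and $\frac12\ln\frac1d$ exceeds its tangent at $D$ by a positive constant. Hence there is $c_1>0$ such that, for every value of $W$,
\begin{align}
\frac{H(\y)}k\ge\frac12\ln\frac1D-\frac{d-D}{2D}+c_1.\nonumber
\end{align}
Average over $W$, use $\E d\le D+o(1)$, and substitute in \eqref{eq:split}. This proves Theorem \ref{th1}(b).\hfill$\square$

\subsection{The Dithered Sawtooth Quantizer}
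After rescaling, the sawtooth ADC of \cite{LH} with the uniform dither of \cite{Boufounos} is
\begin{align}
\y=\lfloor{\bf\Phi}\x+{\bf n}+\boldsymbol\omega\rfloor\bmod p,\label{eq:saw}
\end{align}
where $\boldsymbol\omega$ is uniform on $[0,1)^m$, independent of everything else, and known to the decoder. Sparsity does not remove the loss of this quantizer.

\begin{theorem}\label{th2}
Let $D<1/3$. For any $n\ge k$, any matrix, any noise level and any decoder, attaining distortion $D$ from \eqref{eq:saw} requires
\begin{align}
m\log p\ge B+\frac k2\log\frac43-o(k).\nonumber
\end{align}
\end{theorem}
\begin{proof}
Include $\boldsymbol\omega$ in $W$; then \eqref{eq:split} still holds. For an independent ${\bf g}\sim\mathcal N({\bf0},{\bf I}_k)$, define
\begin{align}
F(s)=H\big(\lfloor\sqrt s\,{\bf\Phi}_\T{\bf g}+\boldsymbol\omega\rfloor\bmod p\ \big|\ {\bf\Phi}_\T,\boldsymbol\omega\big).\nonumber
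\end{align}
A known offset affects this entropy only through its value modulo 1. Apply the identity $\lfloor2u\rfloor=\lfloor u\rfloor+\lfloor u+\frac12\rfloor$ in each coordinate. Both $2\boldsymbol\omega$ and $\boldsymbol\omega+\frac12\one$ are uniform modulo 1, so $F(4s)\le2F(s)$.

Write $\x_\T=\sqrt{1-s}\,\z_s+\sqrt s\,{\bf g}$, with $\z_s$ standard Gaussian and independent of ${\bf g}$. The dither absorbs known offsets, so $H(\y|W)=F(1)$ and $H(\y|W,\z_s)=F(s)$. With $I_s=I(\y;\z_s|W)=F(1)-F(s)$, we obtain
\begin{align}
H(\y|W)\ge2I_s-I_{4s},\qquad s\le1/4.\label{eq:twice}
\end{align}

Let $e_s=\exp(-2I_s/k)$, which is the conditional entropy power of $\z_s$ given $(\y,W)$. We can realize $\z_{4s}$ as $\sqrt\mu\,\z_s+\sqrt{1-\mu}\,{\bf g}'$, where $\mu=(1-4s)/(1-s)$ and ${\bf g}'$ is an independent standard Gaussian vector. Conditional entropy power is superadditive for conditionally independent summands \cite{EK}, so $e_{4s}\ge\mu e_s+1-\mu$.

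Fix $d\in(D,1/3]$. As in Step 6, \eqref{eq:rd} gives $e_s\le d+s(1-d)$ for large $k$. By \eqref{eq:twice},
\begin{align}
e^{2H(\y|W)/k}\ge\frac{\mu e_s+1-\mu}{e_s^2}\ge\frac{d+4s(1-d)}{(d+s(1-d))^2}.\nonumber
\end{align}
For $s=d/(2(1-d))\le1/4$, the right side equals $4/(3d)$. Let $d\downarrow D$ and use \eqref{eq:split}.
\end{proof}

\textbf{Remark 1 (Decoding complexity)}:
The decoder searches each block exhaustively, using $k\,2^{O(L^{72p+1})}$ real operations in total. This is always quasi-polynomial in $n$, and it is $n^{1+o(1)}$ when $L\le(\log n)^{1/(73p)}$. We have not tried to reduce the exponents. We do not know whether \eqref{eq:main} can be attained in polynomial time when $k$ is a fixed power of $n$.

\textbf{Remark 2 (Individual signals)}:
Proposition \ref{prop} assumes no distribution on the signal. It applies, for example, to each $k$-sparse vector with $\|\x\|^2=k$ whose non-zero magnitudes lie between two positive constants. The norm must be known approximately. The probability is over the matrix and the noise, so, unlike \cite{LH,Boufounos}, we do not claim that one matrix serves all signals.

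\textbf{Remark 3 (Scope of the limit)}:
The distortion is fixed in Theorem \ref{th1}, and convergence is very slow, because $L$ must be large compared with $M=e^{(1+o(1))t^2/2}$. The theorem identifies a fundamental limit and is not a design for moderate dimensions. The support requirement in \eqref{eq:goal} is also essential. Without it, an unrestricted encoder can save bits by discarding small entries \cite{WV}.

\section{Numerical Example}
We evaluate the limits above; the figures are asymptotic values, not simulations. Suppose that the budget is $\log\binom nk+4k$ bits, in the regime of Theorem \ref{th1}(a). Non-adaptive one-bit measurements then attain $D=1/256$, a signal-to-distortion ratio of 24.08 dB, and no encoder does better. By Theorem \ref{th2}, the dithered sawtooth has $D\ge1/192$, or at most 22.83 dB. A transform coder that sees the support and uses entropy-coded scalar quantization achieves about 22.55 dB, by the high-rate formula of \cite{GP}.

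\section{Conclusion}
We showed that noisy linear measurements and a memoryless scalar ADC can convey the support and amplitudes of a sparse Gaussian signal at the Shannon limit, to within $o(1)$ bit per non-zero entry. The construction overwrites a small fraction of group test outcomes with rare threshold crossings. The limit cannot be reached when the fraction of non-zero entries is bounded away from zero, nor, for $D<1/3$, with a dithered sawtooth ADC. The exact loss in these two cases remains open.

\end{document}
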